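\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{method}{Method}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Optimal Error Rates of Graphon Pooling for Convolutional Operators on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine, up to absolute constants, how accurately graphon pooling to $n$ nodes can preserve Lipschitz filters. Parada-Mayorga, Wang and Ribeiro bounded the pooling error by the square root of a cut norm, times an uncontrolled ratio of operator norms, plus a remainder. We replace their estimate by a commutator inequality that contains neither the ratio nor the remainder. We deduce that every graphon has one labeling under which each of their three pooling methods has error $O((\log n)^{-1/2})$, for all $n$, all $1$-Lipschitz filters and all unit signals. This rate is optimal. When the signals lie in a known subspace of dimension $F\le\log n$, pooling by integration has the smaller optimal error $F\,(\log(e\log n/F)/\log n)^{3/2}$. Here too we prove a matching lower bound, including the iterated logarithm. The upper bounds extend to graph neural networks and assume no smoothness of the graphon and no spectral gap.
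\end{abstract}

\section{Introduction}

Pooling replaces a large graph by a small one on which filters have nearly the same outputs. The basic question is how the error of this replacement depends on the number of nodes that are kept. For signals in time or space the answer comes from sampling theory. On a general graph there is no geometry to rely on, and the filters themselves change when the graph is reduced.

Graphs can be pooled by clustering~\cite{defferrard} or by zero padding~\cite{gama}. Parada-Mayorga, Wang and Ribeiro~\cite{pwr} instead represent the large graph by a graphon $W$, and obtain an $n$-node graph $G$ by integrating or sampling $W$. Their main guarantee~\cite[Theorem~3]{pwr} is that a $C$-Lipschitz filter $h$, given by a power series, satisfies
\begin{equation}\label{eq:old}
\|h(T_W)-h(T_{W_G})\|\le \gamma C\sqrt{8\|W-W_G\|_\square}+O\big(\|T_W-T_{W_G}\|^2\big)
\end{equation}
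whenever $\|T_W-T_{W_G}\|_{HS}\le\gamma\|T_W-T_{W_G}\|$. A cut norm of order $(\log n)^{-1/2}$, as provided by the weak regularity lemma, turns the leading term into $\gamma C(\log n)^{-1/4}$. However, $\gamma$ depends on $W$ and $n$. The leading term is always at least $C\|W-W_G\|_2$, and this does not tend to zero uniformly over graphons. Our first contribution removes the obstacle.

\begin{itemize}
\item[\bf(C1)] We bound the filter error by the difference and the commutator of the two shift operators. The constants are explicit, and there is no factor $\gamma$ and no remainder (Theorem~\ref{thm:comm}).
\end{itemize}

With the method behind this bound we find the exact tradeoff between size and accuracy.

\begin{itemize}
\item[\bf(C2)] After one relabeling of $W$, all three methods of~\cite{pwr} have error $O(C(\log n)^{-1/2})$ for every $n$, with faster rates when the spectrum decays. No $n$-node representation does better in the worst case (Theorems~\ref{thm:rate} and~\ref{thm:lower}).
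\item[\bf(C3)] For signals in a prescribed subspace we determine the worst-case error of the best pooling by integration, for every $n$ and every dimension. For one signal it has order $C(\log\log n/\log n)^{3/2}$ (Theorem~\ref{thm:signals}).
\end{itemize}

Sections~\ref{sec:graphs} and~\ref{sec:graphons} fix the notation for graphs and graphons. Section~\ref{sec:pool} states the results, extends them to neural networks and compares them with earlier work. Section~\ref{sec:disc} concludes. The proofs are in the appendices.

\section{Graph Signals, Graph Filters, and GNNs}\label{sec:graphs}

A graph $G$ on $n$ nodes is described by a symmetric matrix $\mathbf A$ with entries in $[0,1]$, and a graph signal is a vector in $\R^n$. A filter is a function $h:\R\to\R$. It acts on signals through the matrix $h(\mathbf A/n)$ given by the spectral theorem. Only the values of $h$ on $[-1,1]$ matter. A function that is $C$-Lipschitz on $[-1,1]$ has a $C$-Lipschitz extension to $\R$, so Lipschitz filters include the polynomial and power series filters of~\cite{pwr}. A graph neural network (GNN) alternates filters and pointwise nonlinearities. With pooling, its layers use graphs of different sizes.

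\section{Signals and Filters on Graphons}\label{sec:graphons}

Throughout, logarithms are natural and $K,c>0$ are absolute constants whose values may change. We write $\|\cdot\|$ for the norm of the real space $L^2=L^2([0,1])$ and for operator norms, and $|\cdot|$ for Euclidean norms. The Hilbert--Schmidt and Schatten norms are $\|\cdot\|_{HS}$ and $\|\cdot\|_{S_p}$, and $[A,B]=AB-BA$.

\subsection{Graphons, partitions and labelings}

A graphon is a symmetric Borel function $W:[0,1]^2\to[0,1]$. For a bounded kernel $Z$ let
\[
(T_Zx)(u)=\int_0^1Z(u,v)x(v)\,dv,\qquad \|Z\|_\square=\sup_{S,S'}\Big|\int_{S\times S'}Z\Big|.
\]
Then $\|T_Z\|_{HS}=\|Z\|_2$. The eigenvalues $\lambda_j$ of the shift operator $T_W$, listed by decreasing modulus, satisfy $\sum_j\lambda_j^2\le1$. A graph induces the graphon $W_G(u,v)=\mathbf A(\lceil nu\rceil,\lceil nv\rceil)$. Its shift operator acts as $\mathbf A/n$ on step signals and vanishes on their orthogonal complement.

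A partition $\cP$ divides $[0,1]$ into a finite number $|\cP|$ of measurable cells. We denote by $P$ the orthogonal projection that averages a signal over each cell, and put $Q=I-P$. Averaging $W$ over products of cells gives a graphon $W_\cP$ with $T_{W_\cP}=PT_WP$.

A \emph{relabeling} replaces $W(u,v)$ by $W(\pi(u),\pi(v))$ and each signal $x$ by $x\circ\pi$, where $\pi$ is a measure preserving bijection modulo null sets.

\subsection{Filtering error}

For self-adjoint operators $A,B$ and a subspace $X\subseteq L^2$ define
\[
\cE_X(A,B)=\sup\big\{\|h(A)x-h(B)x\|:\ h\text{ is $1$-Lipschitz},\ x\in X,\ \|x\|\le1\big\}.
\]
We write $\cE_X(W,U)$ for $\cE_X(T_W,T_U)$ and omit $X$ when $X=L^2$. This quantity obeys the triangle inequality, and the left side of~\eqref{eq:old} is at most $C\,\cE(W,W_G)$.

\subsection{Graphon neural networks}

A graphon neural network with $L$ layers and its pooled version on graphs $G^{(1)},\dots,G^{(L)}$ are given, as in~\cite{pwr}, by
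\begin{equation}\label{eq:net}
x_\ell=\eta_\ell\big(h_\ell(T_W)x_{\ell-1}\big),\qquad
\tilde x_\ell=\eta_\ell\big(h_\ell(T_{W_{G^{(\ell)}}})\tilde x_{\ell-1}\big),\qquad x_0=\tilde x_0=x.
\end{equation}
We assume that $h_\ell$ is $C$-Lipschitz with $|h_\ell|\le1$ on $[-1,1]$, and that the pointwise nonlinearity $\eta_\ell$ is $1$-Lipschitz with $\eta_\ell(0)=0$.

\section{Optimal Graphon Pooling}\label{sec:pool}

We recall the three methods of~\cite{pwr}. Each produces a graph $G_n$ with $n\ge2$ nodes.

\begin{method}[\textbf{M1}, regular integration]
Take $W_{G_n}=W_\cR$, where $\cR$ consists of $n$ equal intervals.
\end{method}

\begin{method}[\textbf{M2}, irregular integration]
Take $W_{G_n}=W_\cR$, where $\cR$ cuts $[0,1]$ at $n-1$ independent uniform points. As in the proofs of~\cite{pwr}, each node keeps the length of its own interval.
\end{method}

\begin{method}[\textbf{M3}, irregular sampling]
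Sort $n$ independent uniform points as $u_1\le\dots\le u_n$, set $\mathbf A(i,j)=W(u_i,u_j)$, and let $W_{G_n}$ be the induced graphon.
\end{method}

Expectations in the theorems refer to the randomness of \textbf{M2} and \textbf{M3}. For \textbf{M1} the bounds are deterministic.

\subsection{A commutator bound for pooled filters}

Our replacement for~\eqref{eq:old} holds under every labeling and for every pooling method.

\begin{theorem}\label{thm:comm}
Let $W,U$ be graphons and let $h$ be $C$-Lipschitz. Then
\begin{equation}\label{eq:comm}
\|h(T_W)-h(T_U)\|\le C\min\Big\{\|W-U\|_2,\ 6\|T_W-T_U\|+4\big\|[T_W,T_U]\big\|^{1/2}\Big\}.
\end{equation}
For every partition $\cP$ we also have
\begin{equation}\label{eq:twohop}
\|h(T_W)-h(T_{W_\cP})\|\le 11\,C\,\|(I-P)T_W^2\|^{1/2}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:comm}.\end{proof}

The first entry of the minimum is classical and already implies~\eqref{eq:old}. The gain comes from the second entry, which involves operator norms only. By~\eqref{eq:twohop}, a partition preserves all Lipschitz filters once it resolves the signals that have been shifted twice. The right side of~\eqref{eq:twohop} cannot increase when $\cP$ is refined.

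\subsection{The optimal rate for arbitrary signals}

We measure the size of the spectrum at resolution $\eps>0$ by
\[
\cH_W(\eps)=\log(1+\eps^{-2})+\sum_j\log(1+\lambda_j^2/\eps^2).
\]
This is a decreasing bijection of $(0,\infty)$ with $\log(1+\eps^{-2})\le\cH_W(\eps)\le2\eps^{-2}$. Its inverse $\eps_W$ therefore satisfies
\begin{equation}\label{eq:epsW}
e^{-s/2}\le\eps_W(s)\le\sqrt{2/s}.
\end{equation}

\begin{theorem}\label{thm:rate}
Every graphon $W$ has a relabeling under which, for all $n\ge2$ and each of \textbf{M1}, \textbf{M2} and \textbf{M3},
\begin{equation}\label{eq:rate}
\E\,\cE(W,W_{G_n})\le K\,\eps_W\Big(\frac{\log n}{104}\Big).
\end{equation}
In particular the left side is at most
\begin{enumerate}
\item[(a)] $K(\log n)^{-1/2}$ for every $W$;
\item[(b)] $K_\alpha(\log n)^{-\alpha}$ if $|\lambda_j|\le j^{-\alpha}$ for all $j$, where $\alpha>1/2$ and $K_\alpha$ depends only on $\alpha$;
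\item[(c)] $Kn^{-c/(r+1)}$ if $T_W$ has rank $r$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:rate}.\end{proof}

The labeling does not depend on $n$ or on the filter, so it can be fixed before a network is trained and used in all its layers. For \textbf{M3} it serves only to compare the two operators, because the law of the unlabeled sampled graph does not depend on it.

\begin{remark}
Some choice of labeling is necessary. Let $w$ equal $1$ on the left half and $-1$ on the right half of each of $n$ equal intervals, and let $W(u,v)=(1+w(u)w(v))/2$. Then \textbf{M1} returns the constant $1/2$, and $T_W-T_{W_{G_n}}$ has norm $1/2$, both on $L^2$ and from $L^\infty$ to $L^1$. The same example shows that the bound $8/\sqrt{\log n}$ on the latter norm in~\cite[Theorem~2]{pwr} requires a suitably chosen partition.
\end{remark}

The next theorem shows that (a) and (b) are optimal, even if the cells and the edge weights may be chosen freely.

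\begin{theorem}\label{thm:lower}
Let $n\ge2$ and $\alpha\ge1/2$. There is a graphon $W$ with $|\lambda_j|\le j^{-\alpha}$ such that every kernel $U$ that is constant on the products of cells of some partition with at most $n$ cells satisfies
\[
\|T_W-T_U\|\ge\tfrac1{24}(5\log n)^{-\alpha}.
\]
For $\alpha=1/2$, also $\|W-U\|_\square\ge c(\log n)^{-1/2}$ and $\|T_W-T_U\|_{S_p}\ge\frac1{30}(5\log n)^{1/p-1/2}$ for all $p\ge2$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

On the graphon with $\alpha=1/2$, the case $p=2$ shows that the leading term of~\eqref{eq:old} is at least $C/30$ for every labeling and every method. If $\gamma$ were deleted, that term would still be at least $cC(\log n)^{-1/4}$. Theorem~\ref{thm:rate} is thus out of reach of any bound by the square root of the cut norm.

\subsection{The optimal rate for a prescribed space of signals}

Often the signals are known when the graph is pooled, for instance as $F$ node features, while the filters are still to be learned. For an integer $F\ge1$ and $s>0$ let
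\[
\rho_F(s)=\begin{cases}
F\Big(\dfrac{\log(es/F)}{s}\Big)^{3/2},& F\le s,\\[2mm]
s^{-1/2},& F\ge s.
\end{cases}
\]

\begin{theorem}\label{thm:signals}
Let $F\ge1$.
\begin{enumerate}
\item[(a)] For every graphon $W$ and every subspace $X\subset L^2$ with $\dim X\le F$ there is a relabeling under which, for all $n\ge2$ and each of \textbf{M1} and \textbf{M2},
\[
\E\,\cE_X(W,W_{G_n})\le K\rho_F(\log n).
\]
\item[(b)] For every $n\ge2$ there are a graphon $W$ and a subspace $X$ with $\dim X\le F$ such that every partition $\cP$ with at most $n$ cells satisfies
\[
\cE_X(W,W_\cP)\ge c\,\rho_F(\log n).
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendices~\ref{app:siga} and~\ref{app:sigb}.\end{proof}

Knowing a bounded number of signals therefore triples the exponent of $\log n$. The advantage ends when $F$ reaches the order of $\log n$. The reason is that a filter treats nearby eigenvalues almost alike, so each narrow spectral band contributes only $O(F)$ relevant directions, whatever its dimension. The extra logarithm appears because averaging displaces eigenvalues, and each direction must be resolved finely enough to keep its eigenvalue in its band.

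\begin{remark}\label{rem:finite}
Suppose that $W$ is induced by a finite graph and that $X$ consists of signals on that graph. Then the relabelings in Theorems~\ref{thm:rate} and~\ref{thm:signals}(a) can be taken to be permutations of the nodes. Indeed, all functions that are quantized in the proofs are then graph signals, so the last clauses of Lemmas~\ref{lem:quant} and~\ref{lem:label} apply.
\end{remark}

\subsection{Pooling in neural networks}

Both rates carry over to networks, which strengthens~\cite[Theorem~4]{pwr}.

\begin{theorem}\label{thm:net}
In~\eqref{eq:net}, let $G^{(\ell)}$ be pooled from $W$ and have $n_\ell\ge2$ nodes. Under the labeling of Theorem~\ref{thm:rate}, each of \textbf{M1}, \textbf{M2} and \textbf{M3} gives, for every network and every input,
\[
\E\|x_L-\tilde x_L\|\le KC\|x\|\sum_{\ell=1}^L(\log n_\ell)^{-1/2}.
\]
For a given network and input there is a labeling under which, for \textbf{M1} and \textbf{M2}, each summand can be replaced by $\rho_L(\log n_\ell)$.
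\end{theorem}
\begin{proof}See Appendix~\ref{app:net}.\end{proof}

\subsection{Related work}

Transferability theory~\cite{ruiz,maskey} compares filters on graphs that approximate a common graphon. Maskey, Levie and Kutyniok~\cite{maskey} obtain a bound linear in $\|T_W-T_U\|$ when $h'$ is Lipschitz, with a constant that depends on $h$. No such bound holds with a constant that depends only on the Lipschitz constant of $h$~\cite{ap}, and the general estimates carry logarithmic factors~\cite{fn}. In $S_p$ with $2\le p<\infty$ a linear bound does hold~\cite{ps}, with best constant of order $p$~\cite{cmps}. By Theorem~\ref{thm:lower}, that bound cannot give a worst-case rate below $\log\log n/\sqrt{\log n}$ for any choice of $p$. The commutator in~\eqref{eq:comm} avoids this loss.

In the cut norm, the rate $(\log n)^{-1/2}$ is due to Frieze and Kannan~\cite{fk}, and Levie~\cite{levie} extended it to graphons with signals. Its optimality, which reappears in Theorem~\ref{thm:lower}, is due to Conlon and Fox~\cite{cf}. Partitioning by the leading eigenfunctions is the basis of Szegedy's spectral regularity lemma~\cite{szegedy}.

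The work closest to our partitions concerns covariance loss. Improving on Boedihardjo, Strohmer and Vershynin~\cite{bsv}, Jain, Sah and Sawhney~\cite{jss} proved a theorem that, applied to the rows of $W$, gives $\|QT_W\|_{S_4}\le K(\log n)^{-1/4}$. We take from~\cite{jss} the idea of rounding principal components at random. The operator norm rate $(\log n)^{-1/2}$ for the single filter $h(t)=t$ is essentially implicit in their argument. Direction-dependent precision at a log-determinant cost appears in Eldan~\cite{eldan}, with entropy in place of the number of cells. Coarsening guarantees restricted to a subspace of signals were studied by Loukas~\cite{loukas} and by Joly and Keriven~\cite{joly}. We know of no earlier counterpart of Theorem~\ref{thm:signals}. Our lower bounds use two classical devices, the complex Riesz product of Salem and Zygmund~\cite{sz} and Shannon's lower bound in rate-distortion theory.

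\section{Discussion and Conclusions}\label{sec:disc}

We replaced the cut norm estimate of~\cite{pwr} by a commutator estimate and found the optimal order of the pooling error. It is $(\log n)^{-1/2}$ for arbitrary signals, and $\rho_F(\log n)$ for $F$ known signals under pooling by integration. Regular integration attains both rates after the nodes are ordered, so in the worst case unequal cells gain at most a constant factor.

The results concern orders of magnitude. We have not optimized the constants and report no experiments. For a particular graph and partition, \eqref{eq:comm} and~\eqref{eq:twohop} can be evaluated directly. Theorem~\ref{thm:signals}(b) uses the fact that the pooled weights are averages, and we do not know whether other weights can remove its iterated logarithm.

\appendices

\section{Background material}

\subsubsection{Hilbert--Schmidt estimate}
Let $A,B$ be compact and self-adjoint, with orthonormal eigenbases $(e_i)$, $(f_j)$ and eigenvalues $(a_i)$, $(b_j)$. Then $\langle(h(A)-h(B))e_i,f_j\rangle=(h(a_i)-h(b_j))\langle e_i,f_j\rangle$. Summing squares gives the classical inequality
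\begin{equation}\label{eq:HS}
\cE(A,B)\le\|A-B\|_{HS}.
\end{equation}
In particular $\cE(W,U)\le1$ for any two graphons.

\subsubsection{Cut norm and measure spaces}
We have $|\langle T_Zf,g\rangle|\le4\|Z\|_\square\|f\|_\infty\|g\|_\infty$~\cite[Section~8.2]{lovasz}. Every atomless Borel probability measure on a complete separable metric space is isomorphic to Lebesgue measure on $[0,1]$, so graphons may be defined on such spaces. Every automorphism of the measure algebra of $[0,1]$ is induced by a measure preserving bijection modulo null sets. For both facts see~\cite[Chapter~2]{walters}.

\subsubsection{Gaussian matrices}
Let $M$ be a $k\times d$ matrix of independent standard Gaussians, with $d\le k$. Its singular values lie in $[\sqrt k-\sqrt d-t,\sqrt k+\sqrt d+t]$ with probability at least $1-2e^{-t^2/2}$~\cite[Theorem~II.13]{ds}. If $Y$ is fixed and $\|Y\|\le1$, then~\cite[Propositions~10.1 and~10.3]{hmt}
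\begin{equation}\label{eq:chevet}
\Pr\big(\|YM\|>\|Y\|_{HS}+\sqrt d+t\big)\le e^{-t^2/2}.
\end{equation}

\subsubsection{Spherical caps}
A subset of the unit sphere $S^{d-1}$ with diameter at most $\varrho$ has normalized measure at most $\varrho^{d-1}$. Indeed, it lies on the boundary of the intersection of the unit ball with a ball of radius $\varrho$, and the surface area of convex bodies is monotone under inclusion.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:comm}}\label{app:comm}

All our upper bounds rest on the following almost orthogonality estimate.

\begin{lemma}\label{lem:local}
Let $A,B$ be bounded self-adjoint operators and $\eps>0$. For $i\in\mathbb Z$ put $t_i=i\eps$, and let $E_i$ be the spectral projection of $A$ onto $[t_i-\eps/2,t_i+\eps/2)$. Suppose that a vector $x$ satisfies
\[
\|(B-t_i)^2E_ix\|\le b\,\eps^2\|E_ix\|\qquad\text{for all }i.
\]
Then $\|h(A)x-h(B)x\|\le(\frac32+2b)\eps\|x\|$ for every $1$-Lipschitz $h$.
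\end{lemma}

\begin{proof}
Put $v_i=E_ix$ and $y_i=(h(B)-h(t_i))v_i$. Only finitely many of these are nonzero, and
\[
h(B)x-h(A)x=\sum_iy_i+\sum_i(h(t_i)-h(A))v_i.
\]
The last sum has orthogonal terms, so its norm is at most $\eps\|x\|/2$.

Let $w_i(t)=1+(t-t_i)^2/\eps^2$. Poisson summation gives $\sum_iw_i(t)^{-1}\le\pi\coth\pi<4$ for all $t$. For a unit vector $z$, the Cauchy--Schwarz inequality gives
\[
\Big|\sum_i\langle y_i,z\rangle\Big|^2\le\sum_i\langle w_i(B)y_i,y_i\rangle\sum_i\langle w_i(B)^{-1}z,z\rangle\le4\sum_i\langle w_i(B)y_i,y_i\rangle .
\]
Since $|h(t)-h(t_i)|\le|t-t_i|$, the spectral theorem for $B$ gives
\[
\langle w_i(B)y_i,y_i\rangle\le\langle(B-t_i)^2v_i,v_i\rangle+\eps^{-2}\|(B-t_i)^2v_i\|^2\le(b+b^2)\eps^2\|v_i\|^2.
\]
Hence $\|\sum_iy_i\|\le2\sqrt{b+b^2}\,\eps\|x\|\le(2b+1)\eps\|x\|$.
\end{proof}

Now let $D=A-B\ne0$. The identity
\[
(B-t)^2=(A-t)^2-2D(A-t)+[A,B]+D^2
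\]
shows that Lemma~\ref{lem:local} applies to every $x$ with $b\eps^2=\eps^2/4+\eps\|D\|+\|[A,B]\|+\|D\|^2$. The choice $\eps^2=\|D\|^2+\|[A,B]\|$ gives
\begin{equation}\label{eq:general}
\cE(A,B)\le2\|D\|+4\big(\|D\|^2+\|[A,B]\|\big)^{1/2}.
\end{equation}
Together with~\eqref{eq:HS} this proves~\eqref{eq:comm}.

For~\eqref{eq:twohop}, let $T=T_W$, $B=PTP$ and $\theta^2=\|QT^2\|$. We claim that
\begin{equation}\label{eq:theta}
\|TQ\|\le\theta,\qquad\|TPTQ\|\le2\theta^2,\qquad\|T-B\|\le\sqrt2\,\theta,\qquad\|[T,B]\|\le2\theta^2 .
\end{equation}
The first bound follows from $\|TQ\|^2=\|QT^2Q\|$, and the second from $TPTQ=T^2Q-(TQ)^2$. For the third, $T-B=QT+PTQ$ is a sum of two operators with orthogonal ranges. For the fourth, $[T,B]=S-S^*$ with $S=QTPTP$, and $\|S-S^*\|=\|S\|$ because $S=QSP$. Substitution in~\eqref{eq:general} gives $\cE(T,B)\le(2\sqrt2+8)\theta\le11\theta$.\qed

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

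We first construct partitions for which $\|QT_W^2\|$ is small. The rounding in the next lemma adapts that of~\cite{jss}.

\begin{lemma}\label{lem:quant}
Let $\varphi:[0,1]\to\R^k$ satisfy $\int|\varphi|^2\le k$ and $|\varphi|\le M$, where $M\ge1$. Let $\delta_1,\dots,\delta_k\in(0,1]$. There is a partition with at most $M^2\prod_j(50/\delta_j)$ cells such that
\[
\Big\|Q\sum_jc_j\varphi_j\Big\|^2\le\sum_j\delta_j^2c_j^2\qquad\text{for all }(c_j)\in\R^k.
\]
If $\varphi$ is constant on each of $N$ equal intervals, the cells can be unions of these intervals.
\end{lemma}

\begin{proof}
We may assume $k\ge1$. Suppose first that $\varphi$ has value $z_v$ on the $v$-th of $N$ equal intervals. If $N<k^2M^2$, use these intervals as cells. Otherwise put $r_v=1+\lfloor|z_v|/\sqrt k\rfloor$. Then $r_v\le2M$ and $N^{-1}\sum_vr_v^2\le4$.

Round each coordinate $z_{vj}$ to one of the two adjacent multiples of $r_v\delta_j/4$, independently and without bias. Write the result as $\zeta_{vj}=z_{vj}+\delta_je_{vj}$, so that $|e_{vj}|\le r_v/4$. The diagonal entries of $\Gamma=N^{-1}\sum_ve_ve_v^{\mathsf T}$ are at most $1/4$. For $i\ne j$, independence gives
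\[
\E\,\Gamma_{ij}^2\le N^{-2}\sum_v(r_v/4)^4\le\frac{M^2}{16N}\le\frac1{16k^2}.
\]
For some outcome, then, the off-diagonal part of $\Gamma$ has Hilbert--Schmidt norm at most $1/4$, and $\|\Gamma\|\le1/2$. Take the level sets of the step function $\zeta$ as cells. Then $Q\zeta_j=0$, and so
\[
\Big\|Q\sum_jc_j\varphi_j\Big\|^2\le\Big\|\sum_jc_j(\varphi_j-\zeta_j)\Big\|^2\le\tfrac12\sum_j\delta_j^2c_j^2 .
\]

The vectors $\zeta_v/r_v$ lie in the lattice $\prod_j(\delta_j/4)\mathbb Z$ and have length at most $\frac54\sqrt k$. The lattice boxes centered at them lie in a ball of radius $\frac32\sqrt k$, whose volume is at most $(\frac32\sqrt{2\pi e})^k\le(25/4)^k$. As $r_v$ takes at most $2M$ values, there are at most $2M\prod_j(25/\delta_j)\le M^2\prod_j(50/\delta_j)$ cells.

For general $\varphi$, apply this construction to its average $\bar\varphi$ over $N\ge k^2M^2$ equal intervals, which satisfies the same hypotheses. Choose $N$ so large that $\sum_j\delta_j^{-2}\|\varphi_j-\bar\varphi_j\|^2\le1/16$. The claim follows because $1/\sqrt2+1/4<1$.
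\end{proof}

\begin{lemma}\label{lem:spectral}
For every graphon $W$ and $\eps>0$ there is a partition $\cP$ with $\log|\cP|\le6\cH_W(\eps)\le12\eps^{-2}$ and $\|QT_W^2\|\le\sqrt2\,\eps^2$.
\end{lemma}

\begin{proof}
For $\eps\ge1$ one cell suffices. Otherwise let $\varphi$ list orthonormal eigenfunctions for the eigenvalues with $|\lambda_j|>\eps$. Bessel's inequality gives $\sum_j\lambda_j^2\varphi_j(u)^2\le\int W(u,v)^2dv\le1$, so $|\varphi|\le1/\eps$. Apply Lemma~\ref{lem:quant} with $M=1/\eps$ and $\delta_j=\eps^2/\lambda_j^2$. The bound on $|\cP|$ follows from $50y\le(1+y)^6$ for $y\ge1$. Split any $x$ as $x'+x''$, with $x'$ in the span of the $\varphi_j$ and $x''$ orthogonal to it. Then $\|QT_W^2x\|\le\eps^2\|x'\|+\eps^2\|x''\|\le\sqrt2\,\eps^2\|x\|$.
\end{proof}

Next we arrange a whole sequence of partitions along $[0,1]$.

\begin{lemma}\label{lem:label}
For $s=1,2,4,\dots$ let $\cQ_s$ be a partition with $\log|\cQ_s|\le K_0s$. After one relabeling, each $\cQ_s$ is refined by a partition $\cI_s$ into intervals with $\log|\cI_s|\le(2K_0+1)s$. If all cells are unions of the same $N$ equal intervals, the relabeling can be a permutation of these intervals.
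\end{lemma}

\begin{proof}
Let $\cP_s$ be the common refinement of $\cQ_1,\cQ_2,\cQ_4,\dots,\cQ_s$ and of the partition into $s$ equal intervals. These partitions are nested, and $\log|\cP_s|\le2K_0s+\log s$. Assign to each cell an interval of the same measure, recursively, so that the intervals of its subcells divide its own interval. This defines $\cI_s$, whose intervals have length at most $1/s$. Both sequences generate the measure algebra of $[0,1]$. The assignment therefore extends to an automorphism of that algebra, which is induced by a relabeling. For the last clause omit the $s$ equal intervals. The sequence $\cP_s$ then stabilizes, and the same assignment orders the $N$ intervals.
\end{proof}

Let $\cI$ be a partition into at most $n^{1/4}$ intervals, and let $\cR$ be the partition of \textbf{M1} or \textbf{M2}. The cell of $\cR$ that contains a given point has expected length at most $2\int_0^1(1-t)^{n-1}dt=2/n$. The cells of $\cR$ that are cut by $\cI$ thus have expected total length at most $2n^{-3/4}$. If $\cR\vee\cI$ is the common refinement, then $W_\cR$ and $W_{\cR\vee\cI}$ agree on products of uncut cells. By~\eqref{eq:HS},
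\begin{equation}\label{eq:grid}
\E\,\cE(W_\cR,W_{\cR\vee\cI})\le\E\|W_\cR-W_{\cR\vee\cI}\|_2\le2n^{-3/8}.
\end{equation}

For \textbf{M3} we need a sampling estimate. Given independent uniform points $u_1,\dots,u_n$, let $\widehat Z$ be the matrix with entries $Z(u_i,u_j)/n$. Write $(Z\circ Z')(u,v)=\int Z(u,w)Z'(w,v)\,dw$.

\begin{lemma}\label{lem:sample}
If $Z,Z'$ are kernels bounded in modulus by $1$, not necessarily symmetric, and $n\ge2$, then
\[
\E\big\|\widehat Z\widehat{Z'}-\widehat{Z\circ Z'}\big\|_{HS}\le3n^{-1/2},\qquad\E\|\widehat Z\|\le\|T_Z\|+2n^{-1/4}.
\]
\end{lemma}

\begin{proof}
The $(i,j)$ entry of the first matrix is $n^{-2}\sum_l\big(Z(u_i,u_l)Z'(u_l,u_j)-(Z\circ Z')(u_i,u_j)\big)$. Given $u_i$ and $u_j$, the terms with $l\notin\{i,j\}$ are independent and centered, with variance at most $1$. The other terms add up to at most $4$ in modulus. The sum therefore has second moment at most $n+16\le9n$, which gives the first bound.

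Take $Z'(u,v)=Z(v,u)$ and $\xi_i=Z(u_i,\cdot)$. Then $\widehat{Z\circ Z'}$ is the Gram matrix of the vectors $\xi_i/\sqrt n$, so it has the same norm as $n^{-1}\sum_i\xi_i\otimes\xi_i$. This average has mean $T_Z^*T_Z$, and its expected Hilbert--Schmidt distance from the mean is at most $n^{-1/2}$. Hence $\E\|\widehat Z\|^2\le\|T_Z\|^2+4n^{-1/2}$.
\end{proof}

We now prove~\eqref{eq:rate}. Let $\cQ_s$ be given by Lemma~\ref{lem:spectral} at resolution $\eps_W(s)$, and relabel by Lemma~\ref{lem:label} with $K_0=6$. If $\log n<52$, then~\eqref{eq:rate} follows from $\cE\le1$ and~\eqref{eq:epsW}. Otherwise let $s$ be the largest power of two with $52s\le\log n$. Put $\cI=\cI_s$ and $\eps=\eps_W(s)$. Then
\[
|\cI|\le n^{1/4},\qquad n^{-1/8}\le\eps\le\eps_W\big(\tfrac{\log n}{104}\big),
\]
and $\|QT_W^2\|\le\sqrt2\,\eps^2$ for every refinement of $\cI$. For \textbf{M1} and \textbf{M2}, apply~\eqref{eq:twohop} to $\cR\vee\cI$ and add~\eqref{eq:grid}. The expected error is at most $14\eps+2n^{-3/8}\le16\eps$.

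For \textbf{M3}, put $U=W_\cI$ and let $G'$ be sampled from $U$ at the same points as $G_n$. We bound the three terms in
\[
\cE(W,W_{G_n})\le\cE(W,U)+\cE(U,W_{G'})+\cE(W_{G'},W_{G_n}).
\]
The first is at most $14\eps$ by~\eqref{eq:twohop}. The graphon $W_{G'}$ arises from $U$ by moving each endpoint $t$ of $\cI$ to the fraction of sample points below $t$. Each endpoint moves by at most $1/(2\sqrt n)$ in expectation, so $\E\|U-W_{G'}\|_2^2\le|\cI|/\sqrt n\le n^{-1/4}$. By~\eqref{eq:HS} the second term has mean at most $\eps$.

For the third term, apply Lemma~\ref{lem:sample} to $W-U$, to the two products of $W$ and $U$, and to $W\circ U-U\circ W$. With~\eqref{eq:theta} this gives
\[
\E\|\widehat W-\widehat U\|\le2\eps+2n^{-1/4}\le K\eps,\qquad
\E\big\|[\widehat W,\widehat U]\big\|\le3\eps^2+2n^{-1/4}+6n^{-1/2}\le K\eps^2.
\]
Sorting the sample conjugates both matrices by one permutation and leaves these norms unchanged. By~\eqref{eq:comm} and Jensen's inequality the third term has mean at most $K\eps$. This proves~\eqref{eq:rate}.

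Part (a) follows from~\eqref{eq:epsW}. In (b) we have $\cH_W(\eps)\le2\int_0^\infty\log(1+\eps^{-2}t^{-2\alpha})\,dt=K_\alpha\eps^{-1/\alpha}$. In (c) we have $\cH_W(\eps)\le(r+1)\log(1+\eps^{-2})$, so $\min\{1,\eps_W(s)\}^2\le2e^{-s/(r+1)}$, and we use $\cE\le1$ once more.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $k=\lceil2\log n\rceil$ and $a=(k+1)^{-\alpha}$. Then $k\ge2$ and $k+1\le5\log n$. On $[-1,1]^k$ with the uniform probability measure define
\[
W(u,v)=\frac12+\frac14\operatorname{Im}\prod_{j=1}^k(1+\mathrm i\,a\,u_jv_j).
\]
The product has modulus at most $(1+a^2)^{k/2}\le\sqrt e<2$, so $W$ is a graphon. Put $\phi_j(u)=\sqrt3\,u_j$. The functions $\prod_{j\in S}\phi_j$ are orthonormal. Expanding the product shows that the nonzero eigenvalues are $1/2$, for $S=\emptyset$, and $\pm\frac14(a/3)^{|S|}$, for $|S|$ odd. An eigenvalue with $|S|=l$ has position $j\le(k+1)^l$ in the ordered list, so its modulus is at most $a^l\le j^{-\alpha}$.

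Let $\cP$ be the partition on which $U$ is a step function. Put $\phi=(\phi_1,\dots,\phi_k)$ and $\Delta=k^{-1}\sum_j\|Q\phi_j\|^2>0$. The vector $\phi$ has density at most $12^{-k/2}$, and $P\phi$ takes at most $n$ values. Jensen's inequality gives
\[
e^{-k/2}\le\int\exp\Big(-\frac{|\phi-P\phi|^2}{2\Delta}\Big)\le n\,12^{-k/2}(2\pi\Delta)^{k/2}.
\]
Hence $\Delta\ge\frac6{\pi e}n^{-2/k}\ge\frac6{\pi e^2}>\frac14$.

Since $QT_U=0$, we have $Q(T_W-T_U)\phi_j=\frac a{12}Q\phi_j$. Some $j$ has $\|Q\phi_j\|\ge1/2$, so $\|T_W-T_U\|\ge a/24$. For this $j$ we also have $\langle(T_W-T_U)\phi_j,Q\phi_j\rangle\ge a/48$. As $|\phi_j|\le\sqrt3$ and $|Q\phi_j|\le2\sqrt3$, it follows that $24\|W-U\|_\square\ge a/48$. Finally let $\alpha=1/2$. The restriction of $Q(T_W-T_U)$ to the span of the $\phi_j$ has rank at most $k$ and Hilbert--Schmidt norm at least $a\sqrt k/24\ge1/30$. By H\"older's inequality its $S_p$ norm is at least $k^{1/p-1/2}/30$.\qed

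\subsection{Proof of Theorem~\ref{thm:signals}(a)}\label{app:siga}

\begin{lemma}\label{lem:signal}
Let $\dim X\le F$ and let $m\ge1$ be an integer. There is a partition $\cQ$ with $\log|\cQ|\le KFm\log(2m)$ such that every refinement $\cP$ of $\cQ$ satisfies $\cE_X(W,W_\cP)\le34F^{-1/2}m^{-3/2}$.
\end{lemma}

\begin{proof}
Assume $X\ne\{0\}$. Put $T=T_W$ and $\eps=F^{-1/2}m^{-3/2}\le1$, and let $t_i,E_i$ be as in Lemma~\ref{lem:local} for $A=T$. Only indices with $|t_i|\le3/2$ have $E_i\ne0$. Define
\[
V_i=E_iX+TE_iX+T^2E_iX,\qquad k_i=\dim V_i\le3F,\qquad\delta_i=(|i|+m)^{-2}.
\]
The spaces $V_i$ are mutually orthogonal. The eigenvalues in the $i$-th band have modulus at least $|i|\eps/2$, so $\sum_ik_ii^2\le4\eps^{-2}=4Fm^3$. Also $\sum_{|i|\le m}k_i\le9Fm$. We have $\log(50/\delta_i)\le\max\{1,i^2/m^2\}\log(200m^2)$, and therefore
\begin{equation}\label{eq:count}
k:=\sum_ik_i\le13Fm,\qquad\sum_ik_i\log(50/\delta_i)\le13Fm\log(200m^2).
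\end{equation}

\emph{The partition.} Let $\varphi:[0,1]\to\R^k$ list orthonormal bases of the $V_i$. Put $M=\sqrt k/\eps^2$ and let $\chi$ be the indicator of $\{|\varphi|\le M\}$. The complement of this set has measure at most $\eps^4$. Apply Lemma~\ref{lem:quant} to $\chi\varphi$, with precision $\delta_i$ for the basis vectors of $V_i$. Let $\cQ$ be the common refinement of the result and of the partition of Lemma~\ref{lem:spectral} at resolution $m\eps=(Fm)^{-1/2}$. The bound on $|\cQ|$ follows from~\eqref{eq:count} and $\log M\le KFm$. Every refinement $\cP$ of $\cQ$ satisfies, by~\eqref{eq:theta},
\[
\|TQ\|\le2m\eps,\qquad\|TPTQ\|\le3m^2\eps^2,\qquad\|Q(\chi u)\|\le\delta_i\|u\|\quad(u\in V_i).
\]

\emph{The error.} Let $u\in E_iX+TE_iX$, so that both $u$ and $Tu$ lie in $V_i$. We have $\|Tf\|_\infty\le\|f\|_1$ and $\|Qf\|_1\le2\|f\|_1$ for all $f$. Moreover $\|(1-\chi)u\|_1\le\eps^2\|u\|$ and $\|(1-\chi)Tu\|\le\eps^2\|u\|$. Splitting $u$ and $Tu$ by $\chi$ gives
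\begin{align*}
\|QTu\|&\le\big(\delta_i(|i|+\tfrac12)\eps+\eps^2\big)\|u\|,\\
\|TQu\|&\le(2m\eps\,\delta_i+2\eps^2)\|u\|,\\
\|TPTQu\|&\le(3m^2\eps^2\delta_i+2\eps^2)\|u\|\le5\eps^2\|u\|.
\end{align*}
Let $B=PTP$ and $D=T-B=QT+PTQ$. The first two lines give $\|Du\|\le\big(3\eps/(|i|+m)+3\eps^2\big)\|u\|$. Since $BD=PTPTQ$, we conclude that
\[
\|Du\|\le6\eps\|u\|,\qquad|t_i|\,\|Du\|\le\tfrac{15}2\eps^2\|u\|,\qquad\|BDu\|\le5\eps^2\|u\|.
\]
For $v\in E_iX$, use these bounds with $u=v$ and $u=(T-t_i)v$ in the identity
\[
(B-t_i)^2v=(T-t_i)^2v-D(T-t_i)v-BDv+t_iDv.
\]
The result is $\|(B-t_i)^2v\|\le(\frac14+3+5+\frac{15}2)\eps^2\|v\|$. Lemma~\ref{lem:local} with $b=16$ completes the proof.
\end{proof}

For each power of two $s$ we choose a partition $\cQ_s$. If $s\le F$, use Lemma~\ref{lem:spectral} at resolution $s^{-1/2}$, together with~\eqref{eq:twohop}. If $y=s/F>1$, use Lemma~\ref{lem:signal} with $m=\lceil y/\log(ey)\rceil\le2y/\log(ey)$, for which $Fm\log(2m)\le3s$. In both cases $\log|\cQ_s|\le K_0s$ with $K_0$ absolute, and every refinement $\cP$ of $\cQ_s$ has $\cE_X(W,W_\cP)\le34\rho_F(s)$.

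Relabel by Lemma~\ref{lem:label}, and let $s$ be the largest power of two with $4(2K_0+1)s\le\log n$. By~\eqref{eq:grid},
\[
\E\,\cE_X(W,W_{G_n})\le34\rho_F(s)+2n^{-3/8}.
\]
This is at most $K\rho_F(\log n)$, because $s^{3/2}\rho_F(s)$ is nondecreasing in $s$ and $\rho_F(\log n)\ge\frac12(\log n)^{-3/2}$. If no such $s$ exists, then $n$ is bounded and $\cE_X\le1$ suffices.\qed

\subsection{Proof of Theorem~\ref{thm:signals}(b)}\label{app:sigb}

We construct $k$ approximate eigenfunctions whose joint values lie on a union of random subspaces. Property (iii) below will prevent any partition from concentrating its averaging error in a few directions.

Fix $\beta=10^{-5}$. For large $k$ put $d=\lfloor\beta k\rfloor$ and $N=k^6$, and give $\Omega=\{1,\dots,N\}\times S^{d-1}$ the uniform probability measure. We call $\{a\}\times S^{d-1}$ the $a$-th cluster. Let $J$ be the projection of $L^2(\Omega)$ onto the constants.

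\begin{lemma}\label{lem:hard}
Let $k$ exceed an absolute constant, and let $\Lambda$ be a diagonal $k\times k$ matrix with entries $\mu_j\in(0,1/(6\sqrt k)]$. There are $k\times d$ matrices $M_1,\dots,M_N$ and a graphon $W$ on $\Omega$ with the following properties, where $\phi(a,z)=M_az$ and $\Phi:\R^k\to L^2(\Omega)$ sends the $j$-th basis vector to $\phi_j$.
\begin{enumerate}
\item[(i)] $\Phi$ is an isometry and $J\Phi=0$. There is a self-adjoint $R$ with $R\Phi=0$ and $\|R\|\le Kk^{-3/4}$ such that $A=\frac12J+\Phi\Lambda\Phi^*+R$ satisfies $\|T_W-A\|_{HS}\le Kk^{-2}$.
\item[(ii)] For $a\ne a'$, the singular values of the $k\times2d$ matrix $(M_a\ M_{a'})$ lie in $[\frac12\sqrt k,2\sqrt k]$.
\item[(iii)] If $Y$ is a $k\times k$ matrix with $\|Y\|\le1$ and $\|Y\|_{HS}\le\sqrt{\beta k}$, then $\|YM_a\|\le5\sqrt{\beta k}$ for all but at most $k^2$ indices $a$.
\end{enumerate}
\end{lemma}

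\begin{proof}
\emph{Step 1: a kernel on Gaussian space.} Give $\R^k$ the standard Gaussian measure. Let
\[
Z_0(u,v)=\operatorname{Im}\prod_{j=1}^k(1+6\mathrm i\mu_ju_jv_j),
\]
and let $Z$ be $Z_0$ truncated to $[-3,3]$. We have $Z_0^2\le\prod_j(1+u_j^2v_j^2/k)$. Hence $\E Z_0^4\le(1+2/k+9/k^2)^k\le K$, and $|Z_0|>3$ forces $\sum_j(u_j^2v_j^2-1)>k$. This sum of independent centered variables has sixteenth moment at most $Kk^8$, so the event has probability at most $Kk^{-8}$. By Cauchy--Schwarz, $\|Z-Z_0\|_2\le Kk^{-2}$.

Put $q(u,v)=Z(u,v)/6-\langle\Lambda u,v\rangle$, and define $q_0$ in the same way from $Z_0$. The monomials $\prod_{j\in S}u_j$ are orthonormal and diagonalize $T_{q_0}$. Its nonzero eigenvalues are $\pm\frac16\prod_{j\in S}(6\mu_j)$ for odd $|S|\ge3$. Thus $T_{q_0}u_j=0$ and $\tr T_{q_0}^4\le\sum_{l\ge3}\binom kl k^{-2l}\le k^{-3}$. It follows that
\begin{equation}\label{eq:pop}
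\sum_j\|T_qu_j\|^2\le Kk^{-4},\qquad\tr T_q^4\le Kk^{-3}.
\end{equation}

\emph{Step 2: restriction to random subspaces.} Let $\bar M_1,\dots,\bar M_N$ be independent standard Gaussian $k\times d$ matrices, and define $\bar\phi$ and $\bar\Phi$ from them. Set
\[
W(\omega,\omega')=\tfrac12+\tfrac16Z\big(\bar\phi(\omega),\bar\phi(\omega')\big)\in[0,1].
\]
Then $T_W=\frac12J+\bar\Phi\Lambda\bar\Phi^*+\bar R$, where $\bar R$ has kernel $q(\bar\phi(\omega),\bar\phi(\omega'))$. Put $\Gamma=\bar\Phi^*\bar\Phi$. The quantities $\|\Gamma-I\|_{HS}^2$, $\|\bar R\bar\Phi\|_{HS}^2$ and $\tr\bar R^4$ are the respective averages of
\[
\langle u,v\rangle^2-|u|^2-|v|^2+k,\qquad q(w,u)q(w,v)\langle u,v\rangle,\qquad q(u,v)q(v,w)q(w,y)q(y,u),
\]
where $u,v,w,y$ are the values of $\bar\phi$ at independent points of $\Omega$.

Take expectations over the matrices. At each fixed point of $\Omega$ the value of $\bar\phi$ is a standard Gaussian vector, and the values at points of distinct clusters are independent. For points in distinct clusters the three expectations are therefore $0$ and the two quantities in~\eqref{eq:pop}. Two of the points share a cluster with probability at most $6/N$. In that case each integrand has expected modulus at most $Kk^2$, by H\"older's inequality and $|q(u,v)|\le1+|u||v|/\sqrt k$. Since $k^2/N=k^{-4}$, Markov's inequality shows that with probability at least $1/2$,
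\begin{equation}\label{eq:emp}
\|\Gamma-I\|_{HS}\le Kk^{-2},\qquad\|\bar R\bar\Phi\|_{HS}\le Kk^{-2},\qquad\|\bar R\|\le Kk^{-3/4}.
\end{equation}

\emph{Step 3: geometry of the subspaces.} By a union bound, with probability tending to one all singular values of all $(\bar M_a\ \bar M_{a'})$, $a\ne a'$, lie in $[0.9\sqrt k,1.1\sqrt k]$. The set of matrices $Y$ in (iii) contains a $\sqrt\beta$-net in operator norm with at most $(3/\sqrt\beta)^{k^2}$ elements. For a fixed $Y$ and $a$, \eqref{eq:chevet} gives $\Pr(\|Y\bar M_a\|>3\sqrt{\beta k})\le e^{-\beta k/2}$. The probability that this occurs for $k^2$ indices $a$ at some point of the net is at most
\[
\big(3\beta^{-1/2}Ne^{-\beta k/2}\big)^{k^2},
\]
which tends to zero. We may therefore fix matrices for which~\eqref{eq:emp} and the singular value bounds hold, and for which every $Y$ in (iii) has $\|Y\bar M_a\|\le(3+1.1)\sqrt{\beta k}$ for all but at most $k^2$ indices.

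\emph{Step 4: normalization.} Put $M_a=\Gamma^{-1/2}\bar M_a$. Then $\|M_a-\bar M_a\|\le Kk^{-3/2}$, which gives (ii) and (iii). The map $\Phi=\bar\Phi\Gamma^{-1/2}$ is an isometry, and $\|\Phi-\bar\Phi\|_{HS}=\|I-\Gamma^{1/2}\|_{HS}\le Kk^{-2}$. Also $J\Phi=0$, because $\phi$ is odd in $z$. Finally put $R=(I-\Phi\Phi^*)\bar R(I-\Phi\Phi^*)$. Then $\|R-\bar R\|_{HS}\le2\|\bar R\Phi\|_{HS}\le Kk^{-2}$, and (i) follows.
\end{proof}

\begin{lemma}\label{lem:cost}
There are absolute constants $m_0$ and $c_0>0$ with the following property. For all integers $F\ge1$ and $m\ge m_0$ there are a graphon $W$ and a subspace $X$ of dimension $F$ such that
\[
\cE_X(W,W_\cP)\le c_0F^{-1/2}m^{-3/2}\quad\Longrightarrow\quad\log|\cP|\ge c_0Fm\log m.
\]
\end{lemma}

\begin{proof}
Put $k=Fm$, $\mu=1/(12\sqrt k)$ and $\sigma=\mu/m=\frac1{12}F^{-1/2}m^{-3/2}$. Index the coordinates by pairs $j=(f,r)$ with $1\le f\le F$ and $1\le r\le m$. Apply Lemma~\ref{lem:hard} with $\mu_{(f,r)}=\mu+r\sigma\in(\mu,2\mu]$, so that $A\phi_j=\mu_j\phi_j$. Let $X$ be spanned by the orthonormal signals
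\[
x_f=m^{-1/2}\sum_{r=1}^m\phi_{(f,r)}.
\]
Suppose that $\cE_X(W,W_\cP)\le\sqrt\beta\,\sigma/2$, and put $B=PAP$. By~\eqref{eq:HS} and (i),
\[
\cE_X(A,B)\le\sqrt\beta\,\sigma/2+2Kk^{-2}\le\sqrt\beta\,\sigma
\]
if $m_0$ is large, since $\sigma\ge k^{-3/2}/12$. Define $\Sigma=\Phi^*Q\Phi$ and $\Delta=k^{-1}\tr\Sigma$.

\emph{Step 1: most eigenfunctions stay in their bands.} Let $g_r(t)=\max\{0,1-2|t-\mu-r\sigma|/\sigma\}$, and let $\Pi_r$ be the spectral projection of $B$ onto the open interval where $g_r>0$. These intervals are disjoint and do not contain $0$. For $j=(f,r)$ put $\psi_j=\Pi_r\phi_j$, which lies in the range of $P$. Let $\Psi$ send the $j$-th basis vector to $\psi_j$. The $\Pi_r$ are mutually orthogonal, so $\|\Psi\|\le1$.

Every sum $\sum_r\pm g_r$ is $(2/\sigma)$-Lipschitz. Averaging its squared error over all choices of signs gives
\[
\sum_r\big\|m^{-1/2}\phi_{(f,r)}-g_r(B)x_f\big\|^2\le4\beta\qquad\text{for each }f.
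\]
Since $g_r(B)x_f$ is in the range of $\Pi_r$, we obtain
\begin{equation}\label{eq:match}
\|\Phi-\Psi\|_{HS}^2=\sum_j\|\phi_j-\psi_j\|^2\le4\beta k.
\end{equation}

\emph{Step 2: a trace inequality.} Because $P\psi_j=\psi_j$,
\[
\langle\psi_j,AQ\phi_j\rangle=\langle\psi_j,(A-B)\phi_j\rangle=\langle(\mu_j-B)\psi_j,\phi_j\rangle\le\sigma/2 .
\]
Hence $\tr(\Psi^*AQ\Phi)\le k\sigma/2$. Put $Y=(\Psi-\Phi)^*\Phi\Lambda/(4\mu)$. Then $\|Y\|\le1$, and $\|Y\|_{HS}\le\sqrt{\beta k}$ by~\eqref{eq:match}. Since $JQ=0$,
\[
\Psi^*AQ\Phi=\Lambda\Sigma+4\mu Y\Sigma+\Psi^*RQ\Phi .
\]
The diagonal of $\Sigma$ is nonnegative, so $\tr(\Lambda\Sigma)\ge\mu k\Delta$. Consequently
\begin{equation}\label{eq:trace}
\mu k\Delta\le k\sigma/2+4\mu\,|\tr(Y\Sigma)|+k\|R\|.
\end{equation}

\emph{Step 3: the term with $Y$ is absorbed.} Draw $\omega$ uniformly from $\Omega$, and then $\omega'$ uniformly from the cell of $\omega$. Both points are uniform on $\Omega$, and $\xi=\phi(\omega)-\phi(\omega')$ satisfies $\Sigma=\frac12\E\,\xi\xi^{\mathsf T}$. Write $\omega=(a,z)$ and $\omega'=(a',z')$, and suppose that neither $a$ nor $a'$ is exceptional for $Y$ in (iii).

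If $a=a'$, then $|Y\xi|\le5\sqrt{\beta k}\,|z-z'|$, while $|\xi|\ge\frac12\sqrt k\,|z-z'|$ by (ii). If $a\ne a'$, then $|Y\xi|\le10\sqrt{\beta k}$, while $|\xi|\ge\sqrt{k/2}$ by (ii). In both cases $|Y\xi|\le15\sqrt\beta\,|\xi|$. The remaining event has probability at most $2k^{-4}$, and always $|\xi|^2\le16k$. Therefore
\[
|\tr(Y\Sigma)|=\tfrac12\big|\E\langle Y\xi,\xi\rangle\big|\le15\sqrt\beta\,k\Delta+16k^{-3}.
\]
Insert this in~\eqref{eq:trace} and divide by $\mu k$. As $60\sqrt\beta<1/2$ and $k\ge m$,
\[
\Delta\le\frac1m+128k^{-4}+\frac{2\|R\|}{\mu}\le Km^{-1/4}.
\]

\emph{Step 4: counting cells.} The set where $|\phi-P\phi|^2\le2k\Delta$ has measure at least $1/2$. By (ii), its intersection with one cell and one cluster has diameter at most $\sqrt{32\Delta}$ as a subset of $S^{d-1}$. The cap estimate gives $|\cP|\,(32\Delta)^{(d-1)/2}\ge1/2$. For $m_0$ large we have $32\Delta\le m^{-1/8}$, and so $\log|\cP|\ge\frac{d-1}{16}\log m-\log2\ge ck\log m$.
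\end{proof}

To finish, let $s=\log n$, $F_*=\min\{F,s\}$ and $y=s/F_*\ge1$. Put $F'=\lceil F_*\rceil$, so that $F'\le F$ and $F'\le2F_*$. Apply Lemma~\ref{lem:cost} with $F'$ and $m=\lceil K_1y/\log(ey)\rceil$, where $K_1=\max\{m_0,4,3/c_0\}$. Since $y/\log(ey)\ge\max\{1,\sqrt y/2\}$, we have $m\ge m_0$ and $m\ge\sqrt{ey}$. Thus
\[
c_0F'm\log m\ge c_0K_1s/2>s .
\]
Every partition with at most $n$ cells therefore satisfies
\[
\cE_X(W,W_\cP)>c_0(F')^{-1/2}m^{-3/2}\ge c\,F_*^{-1/2}\Big(\frac{\log(ey)}y\Big)^{3/2}=c\,\rho_F(s).
\]
This proves part (b).\qed

\subsection{Proof of Theorem~\ref{thm:net}}\label{app:net}

The assumptions give $\|x_\ell\|\le\|x\|$ for all $\ell$. For any subspace $X$ that contains $x_0,\dots,x_{L-1}$ they also give
\[
\|x_\ell-\tilde x_\ell\|\le C\,\cE_X(W,W_{G^{(\ell)}})\,\|x\|+\|x_{\ell-1}-\tilde x_{\ell-1}\|.
\]
Sum over $\ell$ and take expectations. The first claim follows from Theorem~\ref{thm:rate} with $X=L^2$. For the second, apply Theorem~\ref{thm:signals}(a) to the span of $x_0,\dots,x_{L-1}$, which has dimension at most $L$. This is legitimate because relabeling commutes with the filters and the pointwise nonlinearities of the unpooled network.\qed

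\end{document}
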